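\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\def\R{{\mathbb R}}
\def\L{{\bf L}}
\def\H{{\cal H}}
\def\I{{\cal I}}
\def\S{{\cal S}}
\def\bfn{{\bf n}}
\def\bfe{{\bf e}}
\def\ve{\varepsilon}
\def\meas{\hbox{\rm meas}}
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}
\def\v{\medskip}
\def\qed{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Sharp Mass Bounds for Optimal Tree Branches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bressan, Palladino and Sun studied distributions of leaves $\mu$ in a half space of $\R^d$ which maximize the captured sunlight minus a ramified transportation cost with exponent $\alpha$. We determine how much mass these measures concentrate at the base of the tree, for $d\geq2$ and $1-{1\over d-1}<\alpha\leq1$.

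In this whole range an optimal measure with bounded mass exists. In particular, the planar restriction $\alpha>(\sqrt5-1)/2$ is not needed. Disregarding an atom at the origin, every optimal measure has mass at most $Cr^{d-1}|\ln r|$ in a ball of small radius $r$. For every nonzero integrable light intensity, the exponent $d-1$ cannot be increased. The logarithm cannot be removed uniformly over light intensities of given norm, and if $d=2$ or $\alpha=1$ it is attained at all small radii by an explicit optimal solution. Finally, we construct a compact planar set such that, when the leaves are confined to it, no optimal measure with bounded mass exists for any $0<\alpha\leq 1$. No such set exists when $d\geq3$.
\end{abstract}

\section{Introduction}

In \cite{BPS}, Bressan, Palladino and Sun studied a variational problem, introduced in \cite{BSu}, whose solutions describe both the shape and the size of a tree. The unknown is a positive measure $\mu$ on the upper half space, which represents the leaves. One maximizes
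\bel{pay}\S^\eta(\mu)-c\,\I^\alpha(\mu),\eeq
where $\S^\eta$ is the sunlight captured when the direction $\bfn$ carries the intensity $\eta(\bfn)$, and $\I^\alpha$ is the cost of irrigating $\mu$ from the origin. The total mass is free. The natural range of exponents is
\bel{range}1-{1\over d-1}~<~\alpha~\leq~1.\eeq

Since leaves near the origin cost almost nothing, the delicate point is to bound their mass. For $d\geq3$, the argument in \cite{BPS} deletes the mass in a shell $\{r/2<|x|\leq r\}$ whenever it exceeds $Cr^{d-1-1/\alpha}$. For $d=2$ this bound is not summable over dyadic radii. The mass is then replaced by a half circle of leaves, which gives a bound $r^\ve$, and hence an optimal solution, provided that $\alpha>(\sqrt5-1)/2$.

Our aim is to find out how far these results can be improved. We assume (\ref{range}), let $\eta\in\L^1$ be nonnegative and nonzero, and disregard atoms at the origin, which do not affect (\ref{pay}). The results are of four kinds.
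\begin{itemize}
\item[(i)] {\it Existence and an upper bound.} An optimal measure with bounded support and bounded mass exists in the whole range (\ref{range}), also for $d=2$. In units where $c=\|\eta\|_{\L^1}=1$, every optimal measure satisfies
\bel{intro}\mu\bigl(B(x,r)\bigr)~\leq~C\,r^{d-1}\ln\Big(e+{1\over|x|+r}\Big)\eeq
on all balls centered in the half space, with $C$ depending only on $d$ and $\alpha$.
\item[(ii)] {\it A lower bound for all optimal measures.} The integral $\int|x|^{1-d}d\mu$ always diverges. Thus the exact exponent at the base of the tree is $d-1$, independently of $\alpha$ and $\eta$.
\item[(iii)] {\it The logarithm is needed.} For all $d,\alpha$ and each small $r$, the bound (\ref{intro}) at $x=0$ is attained up to a constant for a suitable $\eta$. If $d=2$ or $\alpha=1$, one $\eta$ serves for all small radii, and we find an optimal measure explicitly.
\item[(iv)] {\it A planar counterexample.} For $d\geq3$, existence persists if the leaves are confined to an arbitrary closed subset of the half space. We construct a compact subset of the half plane on which it fails for all $\alpha$, $c$ and $\eta$. Hence no argument based only on deleting mass can cover the planar case, even for $\alpha=1$.
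\end{itemize}

The longest proof is that of (\ref{intro}). Leaves close to a thick branch are much cheaper than other leaves in the same ball, and replacing all of them by one opaque surface is too expensive. We therefore sort the leaves by their marginal cost. The cheap ones lie near a part of the network whose length is $O(r)$, and can be replaced by many small opaque boxes attached to it. In the plane, the branches themselves must serve as part of the opaque set.

Section~2 collects the definitions and the comparison tools. Existence is proved in Section~3. Section~4 gives a local length estimate, valid for any optimal irrigation plan in the range (\ref{range}) with $\alpha<1$, and Section~5 derives (\ref{intro}) from it. The lower bounds are in Section~6 and the counterexample is in Section~7.

Ramified transport was introduced in \cite{MMS,X03}, and our general reference is \cite{BCM}. The work closest to ours, after \cite{BPS}, is by Bressan and Galtung \cite{BG}. They solved the planar problem for light from a single direction, with a restriction on its angle when $\alpha<1/2$. Their solution already has a logarithmic singularity at the origin. They also showed that existence can fail when $d=2$ and $\alpha=0$, so that the planar range in (i) cannot be enlarged. We use the landscape function of Santambrogio \cite{S}, an inequality of Brancolini and Solimini \cite{BS}, and competitors similar to those in \cite{PSX}. For tree roots, the landscape function was used in \cite{BGS}. Section~4 is a quantitative relative of the interior regularity theorems in \cite{BCM,X04}; for Steiner trees see \cite{CPT}. The counterexample relies on the classical Venetian blind construction, see \cite{F,Saw}.

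\section{The functionals and some comparison tools}

We write $x=(x',x_d)$ and $\R^d_+\doteq\{x_d\geq0\}$, and call $\{x_d=0\}$ the {\it ground}. The ball $B(x,r)$ is closed, $\|\mu\|$ is the total mass of $\mu$, and $\H^k$ is the Hausdorff measure. Constants $C,C_1$ depend only on $d$ and $\alpha$. The condition (\ref{range}) is always assumed, so that
$$\beta~\doteq~1-(1-\alpha)(d-1)~>~0.$$

\subsection{Sunlight}

For $\bfn\in S^{d-1}$, let $\pi_\bfn$ be the orthogonal projection on $\bfn^\perp$. Let $\Phi^\bfn$ be the density of the absolutely continuous part of the push-forward $(\pi_\bfn)_\#\mu$. Following \cite{BSu}, set
$$\S^\bfn(\mu)\doteq\int_{\bfn^\perp}\bigl(1-e^{-\Phi^\bfn(y)}\bigr)dy,\qquad\S^\eta(\mu)\doteq\int_{S^{d-1}}\S^\bfn(\mu)\,\eta(\bfn)\,d\bfn.$$
By \cite[Lemmas 2.1 and 2.3]{BSu}, $\S^\bfn$ is monotone and subadditive, satisfies $\S^\bfn(\mu)\leq\|\mu\|$, and is upper semicontinuous along weakly convergent sequences with uniformly bounded mass and support. By Fatou's lemma, $\S^\eta$ is upper semicontinuous as well.

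\subsection{Irrigation plans}

A plan for $\mu$ assigns to each particle $\theta\in\Theta=[0,\|\mu\|]$, in a measurable way, a unit speed path $\chi(\theta,\cdot):[0,T(\theta)]\to\R^d$ starting at the origin. The endpoints $X(\theta)$ must have distribution $\mu$. The {\it flux} $w(x)$ is the measure of the set of particles which visit $x$. One defines
$$z(\theta)\doteq\int_0^{T(\theta)}w\bigl(\chi(\theta,t)\bigr)^{\alpha-1}dt,\qquad\I^\alpha(\mu)\doteq\inf_\chi\int_\Theta z(\theta)\,d\theta.$$
The cost $\I^\alpha$ is subadditive and lower semicontinuous. Since $w\leq\|\mu\|$, we have
\bel{zlow}z(\theta)~\geq~\|\mu\|^{\alpha-1}|X(\theta)|.\eeq
For $\alpha=1$ straight paths are optimal, and $\I^1(\mu)=\int|x|\,d\mu$.

Now let $\alpha<1$, and let $\mu$ be a measure on $\R^d_+$ with finite cost. We use the following standard facts \cite[Chapters 3--7]{BCM}. An optimal plan exists. After a null set of particles is discarded, its paths are simple, lie in $\R^d_+$, and have $z(\theta)<\infty$. The set $\Gamma\doteq\{w>0\}$ is a countable union of rectifiable arcs, and contains each path except possibly for its endpoint. All the paths visiting a point $x\in\Gamma$ reach it along the same arc $\gamma_x$. In particular, $w$ is nonincreasing along every path. Finally,
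\bel{gil}\I^\alpha(\mu)~=~\int w^\alpha\,d\H^1.\eeq
For any other plan whose paths lie, up to their endpoints, in a countable union of rectifiable arcs, (\ref{gil}) holds with ``$\leq$", as one sees by erasing loops.

The {\it landscape function} \cite{S} is $Z(x)\doteq\int_{\gamma_x}w^{\alpha-1}d\H^1$, for $x\in\Gamma$. The next lemma is a form of the first variation inequality in \cite{PSX,S}.

\begin{lemma}\label{l:var}
Let $\alpha<1$. Suppose that a plan for $\tilde\mu$ is obtained from an optimal plan for $\mu$ by deleting arcs with total flux $w_-\leq w$, inserting arcs of $\Gamma$ with total flux $w_+$, and inserting further arcs, taken from a countable union of segments, with total flux $w_*$. Then
\bel{var}\I^\alpha(\tilde\mu)-\I^\alpha(\mu)~\leq~\alpha\int_\Gamma w^{\alpha-1}(w_+-w_-)\,d\H^1+\int w_*^\alpha\,d\H^1.\eeq
\end{lemma}

{\bf Proof.} The new flux is at most $w-w_-+w_++w_*$. Apply (\ref{gil}), then the subadditivity and the concavity of $t\mapsto t^\alpha$. \qed

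By Fubini's theorem, deleting a set $\Theta'$ of particles contributes $-\alpha\int_{\Theta'}z\,d\theta$ to the right side of (\ref{var}). At least this amount is saved also when $\alpha=1$. Sending new particles along the arcs $\gamma_x$, with $x$ distributed according to a measure $\nu$, contributes $\alpha\int Z\,d\nu$.

Given $x,y\in\Gamma$, we can reroute all particles through $x$ along $\gamma_y$ and the segment $[y,x]$. Since $\mu$ is unchanged, (\ref{var}) gives the inequality of \cite{BS}:
\bel{lip}Z(x)-Z(y)~\leq~\alpha^{-1}w(x)^{\alpha-1}|x-y|.\eeq
The paths are compact, so $w$ is upper semicontinuous. By (\ref{lip}), the sets $\{w\geq m,\ Z\leq\zeta\}$ with $m>0$ are therefore closed.

\subsection{Screens}

Consider a sphere, or a union of at most $2d+1$ rectangles of dimension $d-1$, contained in $B(p,Cs)$. For each $k$ it can be covered by $C2^{k(d-1)}$ balls of radius $2^{-k}s$. The usual dyadic tree joins each of its points to $p$. By concavity, any distribution of a mass $W$ over these paths has a flux $w_*$ with
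\bel{dy}\int w_*^\alpha\,d\H^1~\leq~C\sum_{k\geq0}2^{-k}s\cdot2^{k(d-1)(1-\alpha)}W^\alpha~\leq~Cs\,W^\alpha.\eeq

For $p\in\R^d_+$ and $s>0$, define
$$Q(p,s)\doteq\bigl(p+[-s,s]^d\bigr)\cap\R^d_+\,,\qquad\Sigma(p,s)\doteq\partial Q(p,s)\cup\bigl(Q(p,s)\cap\{x_d=p_d\}\bigr).$$
The set $\Sigma(p,s)$ is connected and contains $p$. Let $\sigma_{p,s}$ be the restriction of $\H^{d-1}$ to it. The measure $L\sigma_{p,s}$ has mass at most $CLs^{d-1}$, and by (\ref{dy}) it can be irrigated from $p$ at a cost at most $Cs(Ls^{d-1})^\alpha$. These measures play the role of the half circles in \cite{BPS}.

We say that a compact set $\Sigma$ {\it shades} a set $A$ if every line meeting $A$ also meets $\Sigma$. For example, $\Sigma(p,s)$ shades $Q(p,s)$.

\begin{lemma}\label{l:scr}
Let $\mu'\leq\mu$ be concentrated on a subset of $B(x,r)$ which is shaded by $\Sigma$. Let $\nu\geq L\H^{d-1}|_\Sigma$ be a bounded measure. Then
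$$\S^\eta(\mu)-\S^\eta(\mu-\mu'+\nu)~\leq~C\|\eta\|_{\L^1}\,e^{-L}r^{d-1}.$$
\end{lemma}

{\bf Proof.} Outside $\pi_\bfn(\Sigma)\cap\pi_\bfn(B(x,r))$ the projected density does not decrease. On this set the new density is at least $L$, because $\pi_\bfn$ is 1-Lipschitz. \qed

\section{Existence in the whole range of exponents}

\begin{itemize}
\item[{\bf (OPB)}] {\it Maximize the payoff (\ref{pay}) among all bounded positive measures on $\R^d_+$.}
\end{itemize}
We always remove the atom at the origin from an optimal measure. By \cite[Lemma 5.2]{BPS}, multiplying lengths by $\lambda=(\|\eta\|_{\L^1}/c)^{1/\beta}$ and masses by $\lambda^{d-1}$ recovers the general problem from the normalized one. In Sections 3, 5 and 6 we thus assume
\begin{itemize}
\item[{\bf (A)}] $d\geq2$, the exponent $\alpha$ satisfies (\ref{range}), $\eta\geq0$, and $\|\eta\|_{\L^1}=c=1$.
\end{itemize}

\begin{theorem}\label{t:ex}
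Under the assumptions (A), the problem (OPB) has an optimal solution. Every optimal solution has mass at most $C$ and is supported in $B(0,C)$.
\end{theorem}

{\bf Proof. 1.} Let $\|\mu\|\leq M_0$. By (\ref{zlow}) and Lemma~\ref{l:var}, deleting the mass in a set $A$ saves at least $\alpha M_0^{\alpha-1}\int_A|x|\,d\mu$. The loss of sunlight is at most $\mu(A)$. Hence the payoff increases if any mass outside $B(0,M_0^{1-\alpha}/\alpha)$ is deleted. By semicontinuity, the problem with the additional constraint $\|\mu\|\leq M_0$ has a solution.

It suffices to bound the mass $M$ of any such solution $\mu$, independently of $M_0$. Indeed, the constrained maximum is then constant for large $M_0$. Moreover, each solution of (OPB) solves a constrained problem.

{\bf 2.} Since the payoff of $\mu$ is nonnegative, step 1 in the proof of \cite[Theorem 3.1]{BPS}, which holds for all $d\geq2$, gives $\I^\alpha(\mu)\leq C$. The inequality $\mu(\{|x|\geq1\})^\alpha\leq\I^\alpha(\mu)$, also proved in \cite{BPS}, then bounds the mass outside the unit ball.

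{\bf 3.} For $j\geq0$, set $r_j=2^{-j}$, $V_j=\{r_j/2<|x|\leq r_j\}$ and $a_j=(j+1)r_j^{d-1}$. Replace $\mu|_{V_j}$ by $(j+1)\sigma_{0,r_j}$. If this increases the mass, then $\mu(V_j)\leq Ca_j$. Otherwise the new measure is admissible, and Lemma~\ref{l:scr} yields
$$\alpha M^{\alpha-1}\,{r_j\over2}\,\mu(V_j)~\leq~Ce^{-j}r_j^{d-1}+Cr_ja_j^\alpha~\leq~Cr_ja_j^\alpha.$$
In both cases $\mu(V_j)\leq Ca_j+CM^{1-\alpha}a_j^\alpha$. Summing over $j$ we obtain $M\leq C+CM^{1-\alpha}$, hence $M\leq C$. \qed

\begin{remark}\label{r:closed}{\rm
If the mass in $V_j$ is deleted and nothing is added, step 3 gives $\mu(V_j)\leq CM^{1-\alpha}r_j^{d-2}$. For $d\geq3$ this is summable. Hence an optimal measure exists among those supported on any given closed subset of $\R^d_+$. The same conclusion follows from the proof in \cite{BPS}.}
\end{remark}

\section{The length of the network inside a ball}

In this section $\alpha<1$, and $\mu$ is any bounded measure with finite cost, irrigated by an optimal plan. We fix a point $x_0$ and write $B_r=B(x_0,r)$.

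\begin{lemma}\label{l:merge}
For all $r,m>0$, the particles which visit $B_r\cap\{w<m\}$ and end outside $B_{2r}$ have total mass at most $C_1m$.
\end{lemma}

{\bf Proof.} Call this mass $W$. From each of these paths, delete the arc between its last point in $B_r$ and its last point in $B_{2r}$. This arc has length at least $r$, and $w<m$ on it. Join its two ends to $x_0$ by the dyadic trees of the spheres $\partial B_r$ and $\partial B_{2r}$. The irrigated measure is unchanged. By (\ref{var}) and (\ref{dy}), $\alpha m^{\alpha-1}rW\leq CrW^\alpha$. \qed

\begin{lemma}\label{l:len}
For all $r,m>0$ and $0<\zeta\leq\infty$, one has
\bel{len1}\H^1\bigl(B_r\cap\{m\leq w<2m,~Z\leq\zeta\}\bigr)~\leq~C\min\{r,\,\zeta m^{1-\alpha}\}\Big(1+{\mu(B_{2r})\over m}\Big).\eeq
If $m\geq\mu(B_{4r})$, then
\bel{len2}\H^1\bigl(B_r\cap\{w\geq m\}\bigr)~\leq~Cr.\eeq
\end{lemma}

{\bf Proof. 1.} Let $E$ be the set in (\ref{len1}). If a path visits $y\in E$ and later $x\in E$, the arc between these points has length at most $(2m)^{1-\alpha}(Z(x)-Z(y))$. By (\ref{lip}),
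$$Z(x)-Z(y)~\leq~\min\{\zeta,\ 2r\alpha^{-1}m^{\alpha-1}\}.$$
Thus no particle spends more time than $C\min\{r,\zeta m^{1-\alpha}\}$ in $E$. By Lemma~\ref{l:merge}, the particles visiting $E$ have mass at most $\mu(B_{2r})+2C_1m$. The product of these two bounds dominates $\int_Ew\,d\H^1\geq m\H^1(E)$. This proves (\ref{len1}).

{\bf 2.} In view of (\ref{len1}), to prove (\ref{len2}) it suffices to show that at most $C$ of the sets $\{2^km\leq w<2^{k+1}m\}$, $k\geq1$, meet $B_r$. Set $\delta=1/(4C_1)$ and choose $\Lambda>1$ with $3\alpha^{-1}(\delta\Lambda)^{\alpha-1}\leq1/2$. It is then enough to bound the number of points $x_1,x_2,\ldots\in B_r$ whose fluxes $m_j=w(x_j)$ satisfy $m_1\geq2m$ and $m_{j+1}\geq\Lambda m_j$.

Among the particles through $x_j$, a mass at least $m_j/2$ ends outside $B_{4r}$. By Lemma~\ref{l:merge}, at most $m_j/4$ of this mass visits $B_{2r}\cap\{w<\delta m_j\}$. Hence some path continues from $x_j$ to a point $y_j\in\partial B_{2r}$ such that
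$$w(y_j)\geq\delta m_j\,,\qquad Z(y_j)\geq Z(x_j)+rm_j^{\alpha-1}.$$

{\bf 3.} For $k>j$, the inequality (\ref{lip}) gives
$$Z(y_k)~\leq~Z(x_j)+3r\alpha^{-1}(\delta\Lambda m_j)^{\alpha-1}~\leq~Z(x_j)+{r\over2}\,m_j^{\alpha-1}.$$
Using (\ref{lip}) once more, we find
$${r\over2}\,m_j^{\alpha-1}~\leq~Z(y_j)-Z(y_k)~\leq~\alpha^{-1}(\delta m_j)^{\alpha-1}|y_j-y_k|.$$
The points $y_j\in\partial B_{2r}$ thus have mutual distances at least $r/C$, and their number is bounded. \qed

\section{An upper bound on the mass of a ball}

We begin with a geometric lemma, needed only when $d=2$.

\begin{lemma}\label{l:poly}
Let $\Gamma'\subset\R^2_+$ be compact and connected, with diameter at most $6r$, and let $0<s\leq r$. There are at most $C\sqrt{r/s}$ points $p_i\in\Gamma'$ such that $\Gamma'\cup\bigcup_i\Sigma(p_i,4s)$ shades the set $\{x\in\R^2_+\,;\ \hbox{\rm dist}(x,\Gamma')\leq s\}$.
\end{lemma}

{\bf Proof.} The union is connected, and a connected planar set shades its convex hull. It thus suffices that the convex hull of the boxes $Q(p_i,4s)$ contain every point of $\R^2_+$ within distance $s$ of $\Gamma'$.

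For the part $\Gamma'\cap\{x_2\leq2s\}$ this is achieved by selecting a leftmost and a rightmost point.

For $F=\Gamma'\cap\{x_2\geq2s\}$ we use the classical approximation of convex sets by polygons, cf.~\cite{D}. The case where $F$ lies on a line is trivial. Otherwise, cut the boundary of the convex hull of $F$ into at most $C\sqrt{r/s}$ arcs of length at most $\sqrt{rs}$, inside each of which the tangent turns by at most $\sqrt{s/r}$. Each arc lies within distance $s$ of its chord. Each endpoint of an arc is a convex combination of two points of $F$, and we select all these points. Then $F$ is within distance $s$ of their convex hull. Since $B(p_i,2s)\subset Q(p_i,4s)$ for $p_i\in F$, the proof is complete. \qed

In the following, $\ell(s)\doteq\ln(e+1/s)$.

\begin{theorem}\label{t:up}
Under the assumptions (A), every optimal solution of (OPB) satisfies
\bel{up}\mu\bigl(B(x,r)\bigr)~\leq~C\,r^{d-1}\,\ell(|x|+r)\qquad\hbox{for all }x\in\R^d_+\,,~r>0.\eeq
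\end{theorem}

{\bf Proof. 1.} Call a ball $B_r=B(x_0,r)$ {\it remote} if $x_0\in\R^d_+$ and $0<r\leq|x_0|/24$. For such a ball, set
$$L\doteq\ell(|x_0|),\qquad a\doteq Lr^{d-1},\qquad m\doteq a+\mu(B_{12r}).$$
Note that $e^{-L}\leq|x_0|$ and $r^{d-1}\leq a\leq m$. In steps 1 to 5 we prove that
\bel{self}\mu(B_r)~\leq~C\,a^\alpha m^{1-\alpha}.\eeq
If $\alpha=1$, replace $\mu|_{B_r}$ by $L\sigma_{x_0,r}$. Lemma~\ref{l:scr} gives ${1\over2}|x_0|\,\mu(B_r)\leq C|x_0|r^{d-1}+C|x_0|a$, which implies (\ref{self}).

Assume from now on that $\alpha<1$. For $k\geq0$, define
$$z_k\doteq2^{-k}rm^{\alpha-1},\qquad m_k\doteq2^{-k}m,\qquad s_k\doteq z_km_k^{1-\alpha}=2^{-k(2-\alpha)}r,$$
$$\Theta_k\doteq\{\theta\,;~X(\theta)\in B_r,~z(\theta)\leq z_k\},\qquad\Gamma_k\doteq B_{3r}\cap\{w\geq m_k,~Z\leq z_k\}.$$
The sets $\Gamma_k$ are compact. By (\ref{zlow}) and Theorem~\ref{t:ex},
\bel{zx}X(\theta)\in B_r\qquad\Longrightarrow\qquad z(\theta)\geq|x_0|/C.\eeq
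In particular, only finitely many $\Theta_k$ are nonempty.

{\bf 2.} We claim that
\bel{union}\H^1\Big(\bigcup_k\Gamma_k\Big)~\leq~Cr.\eeq
The part where $w\geq m$ is controlled by (\ref{len2}). Any other point of the union satisfies $m_k\leq w<2m_k$ for some $k\geq1$. It can belong to $\Gamma_j$ only if $j\geq k$, and so it satisfies $Z\leq z_k$. By (\ref{len1}), these points form a set of length at most $C2^ks_k=C2^{-k(1-\alpha)}r$. Summation over $k$ yields (\ref{union}).

Next, let $\theta\in\Theta_k$ and $y=\chi(\theta,T(\theta)-s_k)$. The flux is at most $w(y)$ on the rest of the path, hence $z_k\geq s_kw(y)^{\alpha-1}$. This means that $w(y)\geq m_k$. Therefore
\bel{near}\hbox{dist}\bigl(X(\theta),\ \Gamma_k\cap B_{2r}\bigr)~\leq~s_k\qquad\hbox{for all }\theta\in\Theta_k.\eeq
Following $\gamma_x$ backward, we also see that each $x\in\Gamma_k\cap B_{2r}$ is joined to $\partial B_{3r}$ by an arc inside $\Gamma_k$.

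{\bf 3.} For each nonempty $\Theta_k$ we now select points $p_1,\ldots,p_{N_k}\in\Gamma_k$ and a measure $\nu_k$.

CASE 1: $d\geq3$. Take a maximal $s_k$-separated subset of $\Gamma_k\cap B_{2r}$. The open balls of radius $s_k/2$ around its points are disjoint, and each contains a portion of $\Gamma_k$ of length at least $s_k/2$. Hence $N_k\leq Cr/s_k$. By (\ref{near}), the union of the sets $\Sigma(p_i,4s_k)$ shades $X(\Theta_k)$. Set
$$\nu_k~\doteq~L\sum_i\sigma_{p_i,4s_k}\,.$$

CASE 2: $d=2$. Every connected component of $\Gamma_k$ which meets $B_{2r}$ has length at least $r$. By (\ref{union}) there are at most $C$ of them. Apply Lemma~\ref{l:poly} to each one. This gives $N_k\leq C\sqrt{r/s_k}$ points such that $\Gamma_k\cup\bigcup_i\Sigma(p_i,4s_k)$ shades $X(\Theta_k)$. Set
$$\nu_k~\doteq~L\H^1|_{\Gamma_k}+L\sum_i\sigma_{p_i,4s_k}\,.$$

In both cases $N_k\leq C(r/s_k)^\xi$, where $\xi=1$ if $d\geq3$ and $\xi=1/2$ if $d=2$.

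{\bf 4.} Delete the particles in $\Theta_k$ and add $\nu_k$. The mass of each box travels along $\gamma_{p_i}$ and then along a dyadic tree. When $d=2$, the mass placed at $x\in\Gamma_k$ travels along $\gamma_x$. Since $\mu$ is optimal, Lemmas~\ref{l:var} and \ref{l:scr} give
\bel{comp}\alpha\int_{\Theta_k}z\,d\theta~\leq~C|x_0|r^{d-1}+CN_kz_kLs_k^{d-1}+CN_ks_k(Ls_k^{d-1})^\alpha+L\int_{\Gamma_k}Z\,d\H^1,\eeq
where the last term is present only if $d=2$. The left side is at least ${\alpha\over2}z_k\,\meas(\Theta_k\setminus\Theta_{k+1})$. We divide by $z_k$, sum over the indices with $\Theta_k\not=\emptyset$, and estimate the four terms in turn.

By (\ref{zx}), the first sum is at most $Cr^{d-1}$. The second is at most $Ca\sum_k(s_k/r)^{d-1-\xi}\leq Ca$. Since $s_k/z_k=m_k^{1-\alpha}$, the third is at most
$$Ca^\alpha m^{1-\alpha}\sum_k2^{-k\ve_0},\qquad\ve_0\doteq1-\alpha+(2-\alpha)\bigl(\alpha(d-1)-\xi\bigr).$$
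Here $\ve_0>0$. Indeed, $\alpha(d-1)>d-2\geq1$ if $d\geq3$, while $\ve_0=\alpha({3\over2}-\alpha)$ if $d=2$. Finally, by (\ref{union}), the fourth sum is at most
$$L\int_{\bigcup_k\Gamma_k}\ \sum_{k:\,z_k\geq Z(x)}{Z(x)\over z_k}\ d\H^1(x)~\leq~CLr~=~Ca.$$
We conclude that $\meas(\Theta_0)\leq Ca^\alpha m^{1-\alpha}$.

{\bf 5.} Let $\Theta^\sharp$ be the set of the remaining particles ending in $B_r$, and assume it has positive measure. The average $\zeta$ of $z$ over $\Theta^\sharp$ satisfies $\zeta\geq rm^{\alpha-1}$ and $\zeta\geq|x_0|/C$. On the path of a particle in $\Theta^\sharp$ with $z(\theta)\leq\zeta$, choose a point $p\in\Gamma\cap B_{2r}$. Then $Z(p)\leq\zeta$. Deleting $\Theta^\sharp$ and adding $L\sigma_{p,3r}$, we obtain as before
$$\alpha\zeta\,\meas(\Theta^\sharp)~\leq~C|x_0|r^{d-1}+C\zeta a+Cra^\alpha.$$
Hence $\meas(\Theta^\sharp)\leq Ca^\alpha m^{1-\alpha}$, and (\ref{self}) is proved.

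{\bf 6.} For $\delta>0$, let $A_\delta$ be the supremum of $\mu(B_r)/(a+\delta)$ over all remote balls. It is finite because $\mu$ is bounded. If $B_r$ is remote, $B_{12r}\cap\R^d_+$ is covered by $C$ balls of radius $r/2$ centered in this set. Their centers have norm at least $|x_0|/2$, so these balls are remote. It follows that $m\leq C(1+A_\delta)(a+\delta)$. By (\ref{self}),
$$A_\delta~\leq~C(1+A_\delta)^{1-\alpha}.$$
Thus $A_\delta\leq C$. Letting $\delta\to0$ we obtain (\ref{up}) for remote balls.

Any other ball $B(x,r)$ with $x\in\R^d_+$ lies in $B(0,25r)$. Covering each dyadic shell by $C$ remote balls, we get
$$\mu\bigl(B(0,25r)\bigr)~\leq~C\sum_{j\geq0}(2^{-j}r)^{d-1}\ell(2^{-j}r)~\leq~Cr^{d-1}\ell(25r).$$
This completes the proof. \qed

\section{Lower bounds}

\subsection{The exponent}

\begin{theorem}\label{t:low}
Under the assumptions (A), every optimal solution of (OPB) satisfies
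\bel{low}\liminf_{r\to0}~{1\over|\ln r|}\int_r^1{\mu(B(0,s))\over s^{d-1}}\,{ds\over s}~>~0.\eeq
Moreover, $\int|x|^{-p}\,d\mu<\infty$ if and only if $p<d-1$.
\end{theorem}

{\bf Proof. 1.} Choose $\Lambda$ so that $E\doteq\{\bfn\,;\ |n_d|\geq1/\Lambda,\ \eta(\bfn)\geq1/\Lambda\}$ has positive measure. Let $D_r^\bfn=\bfn^\perp\cap B(0,r)$. For $\bfn\in E$, each line parallel to $\bfn$ through $D_r^\bfn$ meets the ground inside $B(0,\Lambda r)$. Hence the projection of $\sigma_{0,\Lambda r}$ has density at least 1 on $D_r^\bfn$. Adding this measure cannot increase the payoff, and so
$${1-e^{-1}\over\Lambda}\int_E\int_{D^\bfn_r}e^{-\Phi^\bfn(y)}\,dy\,d\bfn~\leq~\I^\alpha(\sigma_{0,\Lambda r})~\leq~C(\Lambda r)^{d-1+\beta}.$$
By Jensen's inequality, the average of $\Phi^\bfn(y)$ over this domain is at least $\beta|\ln r|-C_\eta$, for $r<1$ and a constant $C_\eta$ independent of $r$.

{\bf 2.} For a given $x$, the directions with $|\pi_\bfn x|\leq r$ form a set of measure at most $C\min\{1,r/|x|\}^{d-1}$. Fubini's theorem now yields
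$${\meas(E)\over C}\bigl(\beta|\ln r|-C_\eta\bigr)~\leq~\int{d\mu\over\max\{|x|,r\}^{d-1}}~=~(d-1)\int_r^\infty{\mu(B(0,s))\over s^d}\,ds.$$
This proves (\ref{low}), and the divergence for $p\geq d-1$. The convergence for $p<d-1$ follows from Theorems~\ref{t:ex} and \ref{t:up}. \qed

\subsection{The logarithm}

\begin{theorem}\label{t:log}
Let (A) hold, and call $\bfe_d$ the vertical direction. There are $c_0,r_0>0$, depending only on $d$ and $\alpha$, for which the inequality
\bel{log}\mu\bigl(B(0,r)\bigr)~\geq~c_0\,r^{d-1}|\ln r|\eeq
holds in the following cases.
\begin{itemize}
\item[(i)] For each $0<r\leq r_0$ there is a neighborhood of $\bfe_d$ such that, if $\eta$ vanishes outside it, every optimal measure satisfies (\ref{log}) at this radius.
\item[(ii)] Let $d=2$ or $\alpha=1$. There is a neighborhood of $\bfe_d$ such that, if $\eta$ vanishes outside it and $\eta(n',n_d)=\eta(-n',n_d)$, then (OPB) has a solution supported on the ground. This solution satisfies (\ref{log}) for all $0<r\leq r_0$.
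\end{itemize}
\end{theorem}

Here and in Section~7 we describe a direction by its slope $v=n'/n_d\in\R^{d-1}$, and set
$$P_vx\doteq x'-x_dv,\qquad\kappa\doteq\sqrt{1+|v|^2},\qquad G_\kappa(t)\doteq{1-e^{-\kappa t}\over\kappa}\,.$$
Let $\rho_v$ be the density of the absolutely continuous part of $(P_v)_\#\mu$. The restriction of $\pi_\bfn$ to the ground has Jacobian $1/\kappa$. Hence
\bel{slope}\S^\eta(\mu)~=~\Big\langle\int G_\kappa(\rho_v(y))\,dy\Big\rangle,\eeq
where $\langle\cdot\rangle$ denotes integration in $v$ against the image $\tilde\eta(v)\,dv$ of $\eta(\bfn)\,d\bfn$. We call a measure {\it flat} if it is supported on the ground. In that case $\rho_v=\rho$ does not depend on $v$.

\v
{\bf Proof. 1.} Suppose that all light has slope $|v|\leq1$, allowing also the single direction $v=0$. Let $\mu$ be optimal among flat measures. Add to it the Lebesgue measure on the disc $D_r=\{|y|\leq r\}$ in the ground. Since $G_\kappa(\rho+1)-G_\kappa(\rho)\geq{1\over2}e^{-2\rho}$, by (\ref{dy}) we have $\int_{D_r}e^{-2\rho}dy\leq Cr^{d-1+\beta}$. Jensen's inequality gives
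\bel{flat}\mu\bigl(B(0,r)\bigr)~\geq~c_1r^{d-1}|\ln r|\qquad\hbox{for all }0<r\leq r_0,\eeq
with $c_1>0$ and $r_0<1$ depending only on $d,\alpha$. We take $c_0=2^{-d}c_1$. Part (ii) is thus reduced to finding a flat optimal solution.

{\bf 2.} If (i) fails for some $r$, there are intensities $\eta_k$ with supports shrinking to $\bfe_d$, and optimal measures $\mu_k$ violating (\ref{log}). By Theorem~\ref{t:ex} we may assume $\mu_k\rightharpoonup\mu$. Choose $\bfn_k\to\bfe_d$ with $\S^{\eta_k}(\mu_k)\leq\S^{\bfn_k}(\mu_k)$. Applying rotations which take $\bfn_k$ to $\bfe_d$ and tend to the identity, by upper semicontinuity we find
$$\limsup_k\S^{\eta_k}(\mu_k)~\leq~\S^{\bfe_d}(\mu).$$
For a flat measure $\nu$, (\ref{slope}) implies $\S^{\eta_k}(\nu)\to\S^{\bfe_d}(\nu)$. Therefore
$$\S^{\bfe_d}(\mu)-\I^\alpha(\mu)~\geq~\S^{\bfe_d}(\nu)-\I^\alpha(\nu)\qquad\hbox{for every flat }\nu.$$
Take as $\nu$ the vertical projection of $\mu$, which captures the same vertical light. Projecting an optimal plan does not decrease the flux seen by any particle, and it shortens every path which leaves the ground. Hence $\I^\alpha(\nu)<\I^\alpha(\mu)$ unless $\mu$ is flat. So $\mu$ is flat and satisfies (\ref{flat}). But then
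$$\liminf_k\mu_k\bigl(B(0,r)\bigr)~\geq~\mu\bigl(B(0,r/2)\bigr)~\geq~2c_0r^{d-1}|\ln r|,$$
a contradiction.

{\bf 3.} We prove (ii) for $\alpha=1$. Assume that $\tilde\eta$ is even and supported in $\{|v|\leq1\}$. Define $g:[0,\infty[\,\to[0,1]$ by $\langle g(s)^\kappa\rangle=\min\{s,1\}$. Since $g(s)\geq\min\{s,1\}$, the flat measure $\mu_*$ with density $-\ln g(|y|)$ is bounded. The concavity of $G_\kappa$ gives, for every $\mu$,
$$\S^\eta(\mu)~\leq~\S^\eta(\mu_*)+\int\Psi\,d(\mu-\mu_*),\qquad\Psi(x)\doteq\bigl\langle g(|P_vx|)^\kappa\bigr\rangle.$$
On the support of $\mu_*$ one has $\Psi(x)=|x|$. Thus $\mu_*$ is optimal if $\Psi(x)\leq|x|$ everywhere.

Fix $\kappa_0\in[1,\sqrt2]$. On $[0,1]$, the function $u\mapsto g(\sqrt u)^{\kappa_0}$ is the inverse of $t\mapsto\langle t^{\kappa/\kappa_0}\rangle^2$. The latter is an average of powers of $t$ with exponents at least $2/\kappa_0>1$, hence it is increasing and convex. So $u\mapsto g(\sqrt u)^{\kappa_0}$ is nondecreasing and concave on $[0,\infty[\,$. Moreover,
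$$\tfrac12\bigl(|P_vx|^2+|P_{-v}x|^2\bigr)~=~|x'|^2+x_d^2|v|^2~\leq~|x|^2.$$
Pairing $v$ with $-v$, we conclude that $\Psi(x)\leq\langle g(|x|)^\kappa\rangle\leq|x|$.

{\bf 4.} It remains to treat $d=2$ and $0<\alpha<1$. Assume that $\tilde\eta$ is even and that $\kappa\leq q$ on its support, where $q\in\,]1,\sqrt2]$ will be chosen close to 1. Set
$$F(\lambda,u)\doteq\int_0^ute^{-\lambda t}dt,\qquad M_*\doteq\langle1/\kappa\rangle^{1/\alpha}.$$
Define $u(m)\in[0,\infty]$ by $\langle\kappa F(\kappa,u(m))\rangle=\min\{m,M_*\}^\alpha$, so that $u(m)=\infty$ for $m\geq M_*$. Consider the continuous functions
$$p_\kappa(m)\doteq e^{-\kappa u(m)},\qquad\tau_\kappa(m)\doteq\kappa F(\kappa,u(m)).$$
They are the coefficients of the tangent line to $G_\kappa$ at $u(m)$. Thus
\bel{tan}G_\kappa(t)~\leq~p_\kappa(m)\,t+\tau_\kappa(m),\qquad\langle\tau_\kappa(m)\rangle~\leq~m^\alpha,\eeq
with equality in both if $m<M_*$ and $t=u(m)$.

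We claim that $\tau_\kappa$ is subadditive for all $\kappa\in[1,q]$, if $q$ is close enough to 1. Since $\tau_\kappa$ is nondecreasing, and constant beyond $M_*$, it suffices to consider $m=m_1+m_2\leq M_*$ with $0<m_2\leq m_1$. Let $\omega=(1+\alpha)/2$, and define $q'$ by $\omega q+(1-\omega)q'=1$. Then $q'\to1$ as $q\to1$. The function $F(\lambda,u)$ is nonincreasing in $\lambda$, while $\lambda^2F(\lambda,u)=F(1,\lambda u)$ is nondecreasing. Hence, as $q\to1$,
$$F(\lambda,u(m'))~=~(1+o(1))\,(m')^\alpha\qquad\hbox{uniformly for }\lambda\in[q',q],~m'\leq M_*.$$
On $I=[u(m_1),u(m)]$ we also have $\int_Ite^{-qt}dt\leq m^\alpha-m_1^\alpha\leq m_2m^{\alpha-1}$. By H\"older's inequality,
\begin{align*}
\tau_\kappa(m)-\tau_\kappa(m_1)&\leq q\int_Ite^{-t}dt\leq q\,(m_2m^{\alpha-1})^\omega F(q',u(m))^{1-\omega}\\
&\leq(1+o(1))\,2^{\alpha-\omega}m_2^\alpha.
\end{align*}
Since $\omega>\alpha$ and $\tau_\kappa(m_2)=(1+o(1))m_2^\alpha$, the claim follows.

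{\bf 5.} Let $\mu$ be any measure with finite cost. Let $m_v(y)$ be the mass which $(P_v)_\#\mu$ gives to $]y,\infty[$ if $y>0$, and to $]-\infty,y[$ if $y<0$. Then $\rho_v=|m_v'|$ almost everywhere, and (\ref{tan}) yields
\bel{cal1}\int G_\kappa(\rho_v)\,dy~\leq~2\int_0^{M_*}p_\kappa(m)\,dm+\int\tau_\kappa(m_v(y))\,dy.\eeq
The particles counted by $m_v(y)$ cross the line $\{P_vx=y\}$ at points of $\Gamma$. For almost every $y$ there are only countably many such points, and by step 4, $\tau_\kappa(m_v(y))$ is at most the sum of $\tau_\kappa(w)$ over them. If ${\bf t}$ is the unit tangent to $\Gamma$, the area formula gives
$$\int\tau_\kappa(m_v(y))\,dy~\leq~\int_\Gamma\tau_\kappa(w)\,|P_v{\bf t}|\,d\H^1.$$
Now ${1\over2}(|P_v{\bf t}|+|P_{-v}{\bf t}|)=\max\{|t_1|,|vt_2|\}\leq1$. Averaging over $v$, and using (\ref{tan}) and (\ref{gil}), we obtain
\bel{cal2}\S^\eta(\mu)-\I^\alpha(\mu)~\leq~2\int_0^{M_*}\langle p_\kappa(m)\rangle\,dm.\eeq

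Consider the even flat measure $\mu_*$ whose tail mass $m(y)$, as long as it is positive, is determined by
$$|y|~=~\int_{m(y)}^{M_*}{ds\over u(s)}\,.$$
Its support is bounded, because $u(s)$ is of order $s^{\alpha/2}$ near zero. Its density is $u(m(y))$, so equality holds in (\ref{cal1}). Its cost is at most $\int m(y)^\alpha dy$. Hence $\mu_*$ attains the bound (\ref{cal2}) and is optimal. \qed

\begin{remark}{\rm
By Theorems~\ref{t:up} and \ref{t:log}(i), the supremum of $\mu(B(0,r))$ over all normalized intensities and all optimal measures has the exact order $r^{d-1}|\ln r|$ as $r\to 0$, for all $d,\alpha$ in (A). When $d\geq3$ and $\alpha<1$, we do not know whether a single $\eta\in\L^1$ attains this order at all small radii.}
\end{remark}

\section{A planar set with no optimal measure}

This section shows that Remark~\ref{r:closed} has no analogue in the plane. Only the leaves are confined, while the irrigation paths remain free.

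\begin{theorem}\label{t:obs}
There is a compact set $K\subset\R^2_+$, consisting of the origin and countably many segments, with the following property. For every $0<\alpha\leq1$, every $c>0$ and every nonzero $\eta\geq0$ in $\L^1(S^1)$, the payoff (\ref{pay}) has no maximizer among bounded measures supported on $K$. Its supremum is finite, and along every maximizing sequence the total mass tends to infinity.
\end{theorem}

At each scale, $K$ will contain many pieces, each casting a substantial shadow only in its own narrow range of directions. To collect diffuse light, one must then put leaves on many pieces. The pieces are iterated Venetian blinds, as in \cite{F,Saw}. In addition to their shadows, we need to control projected densities and irrigation costs.

\begin{lemma}\label{l:blind}
Let $R\geq1$ and $0<\delta,\ve<1$. Let $v_1,\ldots,v_N$, with $N\leq3R/\delta$, be the multiples of $\delta$ in $[-R,R]$. There are finite unions of segments $E_l\subset[1,4]\times[0,\ve]$ and probability measures $\lambda_l$ on $E_l$ such that:
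\begin{itemize}
\item[(i)] If $|v-v_l|\leq\delta/48$, then $(P_v)_\#\lambda_l$ has density at least $1/4$ on a subset of $[2,3]$ of measure at least $1/3$.
\item[(ii)] If $\delta\leq|v-v_l|\leq2R$, then $\meas(P_vE_l)\leq\ve$.
\item[(iii)] $\I^\alpha(\sum_l\lambda_l)\leq5N^\alpha$ for all $\alpha\in[\ve,1]$.
\end{itemize}
\end{lemma}

{\bf Proof. 1.} Let $h=\ve/(16R)$. Choose slopes $k_1,\ldots,k_n$ which increase from $k_1=0$ to $1/\delta$ and then decrease to $-1/\delta$, in steps of size at most $h$. Fix an integer $b\geq2$ and let $F_1=[0,1]\times\{0\}$. To obtain $F_{i+1}$, cut each segment of $F_i$ into $b$ equal pieces. Replace each piece by the segment of slope $k_{i+1}$ with the same left endpoint and the same projection on the $x_1$-axis.

The set $F_i$ consists of $b^{i-1}$ segments, and $F_n$ lies within vertical distance $2hb^{-i}$ of $F_i$. In particular $|x_2|\leq h$ on $F_n$. Let $\lambda$ be the measure on $F_n$ whose projection on the $x_1$-axis is the Lebesgue measure on $[0,1]$. Define $E_l,\lambda_l$ as the images of $F_n,\lambda$ under
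$$A_l(x)~\doteq~(2+x_1+v_lx_2,\ x_2+h).$$
Then $E_l\subset[1,4]\times[0,\ve]$, and $P_vA_l(x)=P_{v-v_l}x+2-vh$.

{\bf 2.} Let $|v|\leq\delta/48$. The map $P_v$ spreads the mass $s$ of a piece with slope $k$ uniformly over an interval of length $(1-vk)s\geq s/2$. Changing $k$ to $k'$ does not move the left end of this interval, and changes the density by at most $4s|v|\,|k-k'|$ in $\L^1$. The slopes have total variation $3/\delta$. Hence the density of $(P_v)_\#\lambda$ differs from the characteristic function of $[0,1]$ by at most $12|v|/\delta\leq1/4$ in $\L^1$.

For $v$ as in (i), the shift by $vh$ adds an error of at most $4Rh\leq1/4$. The density of $(P_v)_\#\lambda_l$ is thus within $\L^1$ distance $1/2$ of the characteristic function of $[2,3]$. This implies (i).

{\bf 3.} Let $\delta\leq|v|\leq2R$, and choose $i$ with $|k_i-1/v|\leq h$. The projections of the segments of $F_i$ have total length $|1-vk_i|\leq2Rh$. By step 1,
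$$\meas(P_vF_n)~\leq~2Rh+b^{i-1}\cdot8Rhb^{-i}~\leq~6Rh~\leq~\ve.$$
This proves (ii).

{\bf 4.} All the sets $A_l(F_1)$ coincide with $[2,3]\times\{h\}$. Send the whole mass $N$ to the left end of this segment and then along it, at a cost at most $4N^\alpha$. At the left end of its piece, each particle passes to a segment of the next generation. The segments of $A_l(F_i)$ have total length at most $1+(R+1)/\delta$, and each carries a mass at most $b^{1-i}$. The remaining cost is therefore at most
$$N\Big(1+{R+1\over\delta}\Big)\sum_{i\geq2}b^{-(i-1)\ve}.$$
For $b$ large this is less than 1, proving (iii). \qed

{\bf Proof of Theorem~\ref{t:obs}. 1.} For $j\geq1$, apply the lemma with
$$r_j=8^{-j},\qquad R_j=\sqrt j,\qquad\delta_j=jr_j,\qquad\ve_j={\delta_j\over3jR_j}\,.$$
This gives $N_j$ slopes $v_{j,l}$, sets $E_{j,l}$ and measures $\lambda_{j,l}$. Define
$$K_j\doteq r_j\bigcup_lE_{j,l}\,,\qquad K\doteq\{0\}\cup\bigcup_jK_j\,.$$
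The sets $K_j$ are disjoint, and $K$ is compact. Let $\nu_j$ be the measure on $K_j$ obtained from $\sum_l\lambda_{j,l}$ by multiplying both lengths and masses by $r_j$. This operation preserves the values of the projected densities. By (iii), as $j\to\infty$,
\bel{cheap}\I^\alpha(\nu_j)~\leq~5r_j(N_jr_j)^\alpha~\leq~5r_j\bigl(3/\sqrt j\bigr)^\alpha~=~o(r_j).\eeq

{\bf 2.} Choose $\Lambda$ so that $A\doteq\{v\,;\ |v|\leq\Lambda,\ \tilde\eta(v)\geq1/\Lambda\}$ has positive measure, and set $I_j=[2r_j,3r_j]$. Let $U_j$ be the set of pairs $(v,y)\in A\times I_j$ at which the projected density of $\nu_j$ is at least $1/4$. The slopes within distance $\delta_j/48$ of a multiple of $\delta_j$ form a periodic set of density $1/24$, whose period tends to zero. By (i), for large $j$,
\bel{U}\meas(U_j)~\geq~\meas(A)\,r_j/80.\eeq

{\bf 3.} Let $\mu$ be a bounded measure on $K$ with finite cost. There are infinitely many $j$ such that $\mu(K_j)\leq1/j$. For large $j$ of this kind, we estimate the projected density $\rho_v(y)$ of $\mu$ on $A\times I_j$. Fix $i_0$ so that $\Lambda\ve_i\leq1/2$ for $i>i_0$. There are three contributions.
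\begin{itemize}
\item If $i>i_0$ and $i\not=j$, then $P_vK_i\subset[r_i/2,\,9r_i/2]$ is disjoint from $I_j$.
\item If $x\in K_i$ with $i\leq i_0$, and $P_vx\in I_j$ for some $v\in A$, then $x_2\geq r_{i_0}/(2\Lambda)$. The set of such $v$ has measure at most $r_j/x_2$. The total contribution of these $K_i$ to the density thus has integral $O(r_j)$ over $A\times I_j$.
\item Split $\mu|_{K_j}$ as a sum of measures supported on the sets $r_jE_{j,l}$. By (ii), for each $v\in A$ the summands with $|v-v_{j,l}|\geq\delta_j$ project into a set of measure at most $N_j\ve_jr_j\leq r_j/j$. The contribution of the other summands has integral at most $2\delta_j\,\mu(K_j)\leq2r_j$ over $A\times I_j$.
\end{itemize}
By (\ref{U}) and Chebyshev's inequality, there is a constant $L$ independent of $j$ such that $\rho_v(y)\leq L$ on a subset of $U_j$ of measure at least $\meas(A)\,r_j/160$.

{\bf 4.} On this subset, adding $\nu_j$ increases the integrand in (\ref{slope}) by at least $e^{-\kappa L}G_\kappa(1/4)$, which is bounded away from zero for $|v|\leq\Lambda$. Elsewhere the integrand does not decrease. Hence there is $c_2>0$ such that, for infinitely many $j$,
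$$\S^\eta(\mu+\nu_j)-\S^\eta(\mu)~\geq~c_2\,r_j\,.$$
By (\ref{cheap}) and the subadditivity of $\I^\alpha$, the measure $\mu$ is not optimal.

The supremum of the payoff is finite by Theorem~\ref{t:ex}. If a maximizing sequence had a subsequence with bounded mass, a weak limit would be a maximizer, by semicontinuity. Hence the masses tend to infinity. \qed

\end{document}
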